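# Convergence to Strict Saddles in Non-negative Matrix Factorization: Concurrently and with High Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Panageas, Skoulakis, Varvitsiotis and Wang proposed a concurrent multiplicative weights update for non-negative matrix factorization (NMF), and stated that its probability of converging to a strict saddle is zero. We show that this probability can tend to one. For every inner dimension $r\ge2$ we construct $n\times 2r$ matrices on which the algorithm, started uniformly at random, converges to a strict saddle with probability $1-o(1)$. The saddle has constant relative error, although one line search along a direction of negative curvature lowers the error to $o(1)$. The construction is robust: on every non-negative matrix within a small distance $\xi$ of ours, the error stays constant for $1/\xi$ iterations. This gives an unconditional exponential lower bound for strictly positive data.

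## 1 Introduction

Given $V\in\mathbb R_+^{n\times m}$ and an inner dimension $r$, non-negative matrix factorization is the problem

$$\min_{W\in\mathbb R_+^{n\times r},\ H\in\mathbb R_+^{r\times m}}F(W,H):=\|V-WH\|_F^2. \tag{NMF}$$

It is NP-hard [14], even for $r=2$ [13], and is usually attacked by local methods such as the multiplicative rule of Lee and Seung [8]. Without constraints, randomly initialized first-order methods avoid strict saddles almost surely [9]. Panageas, Piliouras and Wang [11] proved a result of this kind for the multiplicative weights update (MWU) on simplices. Panageas, Skoulakis, Varvitsiotis and Wang [12] then reformulated (NMF) over a large simplex, and concluded that MWU almost surely does not converge to a strict saddle of (NMF).

Negative results are known for other objectives. The closest is due to Nouiehed, Lee and Razaviyayn [10]. They give a function of two variables on which projected gradient descent converges to a strict saddle from a small box of starting points. Du et al. [4] build a function on which randomly initialized gradient descent needs exponential time to escape its saddles. Anagnostides et al. [3] prove exponential lower bounds for follow-the-regularized-leader in potential games. Kontogiannis, Panageas and Pollatos [7] show that constrained second-order stationarity is PLS-hard for general smooth objectives.

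In our setting the loss, the simplex and the starting distribution are all prescribed, and only the data can be chosen. We show that this freedom suffices to defeat the algorithm from nearly every starting point.

### 1.1 Summary of results and significance

**Stationary points of (NMF).** We use the definitions of [12]. A feasible pair is a *first-order stationary point* (FOSP) if every coordinate $z$ satisfies $\partial F/\partial z\ge0$ and $z\,\partial F/\partial z=0$. A direction $d$ is *critical* if $d_z\ge0$ wherever $z=0$, and $d_z=0$ wherever $\partial F/\partial z>0$. A FOSP is a *second-order stationary point* (SOSP) if $d^\top\nabla^2F\,d\ge0$ for all critical $d$, and a *strict saddle* otherwise. The *relative error* is $F/\|V\|_F^2$.

**Algorithm 1 (concurrent MWU [12]).** Put $C=4r(nm)^{1/4}\sqrt{\|V\|_F}$ and replace $V$ by $V/C^2$. Draw $(W,H)$ from the simplex $\Delta_{nr+rm}$; we take the uniform distribution. Repeatedly update all coordinates at once by

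$$z\leftarrow z\,(1-\epsilon\,\partial F/\partial z)/Z,$$

where $Z$ makes the coordinates sum to one. Output $C\cdot(W,H)$.

**Main Theorem.** *Fix $r\ge2$ and $0<\alpha<1/r$. There are explicit matrices $V_n\in\mathbb R_+^{n\times2r}$ with $\|V_n\|_F=\Theta(1)$ such that, with probability $1-o(1)$ over the starting point, the following hold for every step size $\epsilon\in(0,1/2]$.*

1. *On input $V_n$, Algorithm 1 converges to a strict saddle of (NMF) with relative error at least $\alpha$. Along a non-negative critical direction at this saddle, the relative error decreases monotonically to $O(1/\log n)$.*
2. *Let $0<\xi\le n^{-10}$. On every input $U\ge0$ with $\|U-V_n\|_F\le\xi$, the first $1/\xi$ iterates have relative error at least $\alpha$.*

For fixed $\epsilon$ the normalized iterates do not depend on the scale of the input. Rounding each entry of $4^nV_n$ to the next strictly larger integer therefore gives the following.

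**Corollary 1.** *There are $n\times2r$ matrices with strictly positive $O(n)$-bit integer entries and optimal relative error $o(1)$ on which, with probability $1-o(1)$, Algorithm 1 has relative error at least $\alpha$ for $2^n$ iterations.*

The range of $\epsilon$ includes the choice $\Theta(1/C^2)$ of [12], so part 1 disproves the Main Theorem of that paper. The discrepancy comes from two notions of second-order stationarity. The theorem imported from [11] tests curvature only along directions that vanish on all zero coordinates [11, Definition 1.2], whereas [12] applies it to all critical directions. The notions can differ when a coordinate and its partial derivative both vanish. We do not contradict [11]. We show that for NMF its guarantee cannot be upgraded to the stronger notion, even if probability one is relaxed to any positive constant.

### 1.2 Proof techniques

Our matrix consists of $r-1$ heavy *spike* rows, a wide *bulk* of negligible norm, and a heavy *hidden* block. A good factorization spends its $r$ components on the spikes and the hidden block. MWU spends them on the spikes and the bulk.

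A uniform point of the simplex has almost all its mass in $W$, so $H$ starts near zero. The bulk has the largest column sums and makes $H$ grow exponentially. This starts a race for each spike, which exactly one component wins. The remaining component then fits the bulk.

That component would lower the error by moving to the hidden block. However, the first component also has small entries in the hidden rows. They decay very slowly, and meanwhile they push down the entries of the last component. The push vanishes in the limit, so the limit is a strict saddle, but it is strong enough to prevent escape at every finite time.

**Notation.** Component $k$ consists of the column $W^k$ and the row $H_k$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_1$ for the sum of the entries. Both $f\lesssim g$ and $f=\tilde O(g)$ hide a factor $(\log n)^{O(1)}$. Throughout, $n$ is large, and all estimates are uniform in $\epsilon$, $U$ and time.

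## 2 The hard instance

Fix $q\in(0,1)$ with $q^2/(r-1+q^2)>\alpha$, and put

$$m=2r,\qquad \nu=e^{\sqrt{\log n}},\qquad \Lambda=\nu^r,\qquad N=\lfloor n/\Lambda^8\rfloor .$$

Thus $\nu$ exceeds every power of $\log n$, while $\Lambda=n^{o(1)}$. Divide the rows into spike rows $1,\dots,r-1$, a set $\mathcal X$ of $N$ hidden rows, and the set $\mathcal B$ of remaining bulk rows. The non-zero entries of $V_n$ are:

- $\nu^{-j}$ at $(j,j)$ and $1$ at $(j,r+j)$, for $j<r$;
- $1/(\sqrt n\log n)$ at $(i,l)$, for $i\in\mathcal B$ and $l\le r$;
- $q/\sqrt N$ at $(i,m)$, for $i\in\mathcal X$.

Hence $\|V_n\|^2=r-1+q^2+o(1)$. We treat both parts of the theorem together by allowing $\xi=0$, with $1/\xi=\infty$.

From now on $F$ is the objective for the normalized input $vU$, where $v=1/C^2=\Theta(n^{-1/2})$. Put $V=vV_n$, $R=V-WH$, and

$$u_j=v\nu^{-j},\qquad p=\frac v{\sqrt n\log n},\qquad \sigma=qv,\qquad s=\frac\sigma{\sqrt N}.$$

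Then $s=\Theta(\Lambda^4/n)$ and $sN=\Theta(\Lambda^{-4})$. For $r=2$,

$$V=\begin{pmatrix}u_1&0&v&0\\ p\mathbf 1&p\mathbf 1&0&0\\0&0&0&s\mathbf 1\end{pmatrix}.$$

**The starting point.** Fix $0<\gamma<10^{-3}$. A uniform point of the simplex is a normalized vector of independent exponential variables. So with probability $1-O(\gamma)-o(1)$ it has the following properties, which we assume throughout.

- **(I1)** All coordinates lie in $[n^{-3},(\log n)/n]$, and at most $n^{0.9}$ are below $n^{-1.2}$.
- **(I2)** The entries of $H$ and of the spike rows of $W$ are at least $1/(n\log n)$.
- **(I3)** For each $k$, $\sum_{i\in\mathcal B}W_{ik}=|\mathcal B|/(rn)+\tilde O(n^{-1/2})$, and at least $n/2$ of these terms exceed $1/(2rn)$.
- **(I4)** Of any two entries in a column of $H$, one is at most $1-8\gamma$ times the other.

Label the components successively so that, for each $j<r$, initially $H_{jj}>H_{kj}$ for all $k>j$. For $j<r$ write

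$$a_j=W_{jj},\qquad b_j=H_{jj},\qquad c_j=H_{j,r+j},$$
$$\varphi_j=v-a_jc_j,\qquad \psi_j=u_j-a_jb_j,\qquad \Delta_j=a_j-b_j-c_j.$$

Also write $w=(W_{ir})_{i\in\mathcal B}$, $h=(H_{rl})_{l\le r}$, $x_k=(x_{ik})_{i\in\mathcal X}=(W_{ik})_{i\in\mathcal X}$, and $y_k=H_{km}$.

**Time.** Put $\eta=2\epsilon$. Iteration $t$ occurs at time $\tau=\eta t$, and $\int$ denotes $\eta$ times a sum over iterations. Let $\lambda=p|\mathcal B|/(rn)=\Theta(1/(n\log n))$. Let $T_1=\tilde O(n)$ be the first time with $e^{\lambda\tau}\ge n^{0.73}$, and $T_2$ the first with $\tau\ge n\Lambda^3$.

The first lemma says that component $j$ wins spike $j$.

**Lemma 1.** *At time $T_1$ the following hold.*

- *For $i\in\mathcal B\cup\mathcal X$ and all $k$, $W_{ik}=(1+o(1))W_{ik}(0)$.*
- *For $j<r$, $|\varphi_j|+|\psi_j|\le n^{-0.74}$, $\Delta_j=o(\sqrt v)$, and $W_{jk}\le n^{-1/2-2\gamma}$ for $k\ne j$.*
- *For $l\le r$, $h_l=(1+o(1))n^{0.73}h_l(0)$. For $l>r$, $H_{rl}\lesssim1/n$.*
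- *For $j<r$ and $l\notin\{j,r+j\}$, $H_{jl}\le n^{-1/2+o(1)}$.*

Call a point of the simplex *trapped* if

$$F\le\sigma^2+\frac{\Lambda^{-13}}n,\qquad y_r\le n^{-0.9},\qquad a_jc_j\ge\sqrt q\,v\ \ (j<r),\qquad \|W^k\|_1\ge\frac1{2r}\ \ (k\le r).$$

**Lemma 2.** *At time $T_2$ the iterate is trapped, $y_r\lesssim1/n$, and $x_{i1}\ge x_{i1}(0)/2$ for all $i\in\mathcal X$.*

**Lemma 3.** *Put $L=\Lambda^5$. Every trapped point satisfies*

$$F\ge(1-o(1))\sigma^2,\qquad a_jc_j=(1+o(1))v,\qquad \|H_r\|\gtrsim1,\qquad \|W^r\|\|H_r\|=O(v/\log n),$$
$$\langle H_1,H_r\rangle\ge n^{-1/2-o(1)},\qquad \langle H_r,H_k\rangle\ge2L\langle H_1,H_k\rangle\quad\text{for all }k.$$

The last inequality drives the following result, from which the Main Theorem follows.

**Theorem 1.** *The iterates are trapped for $T_2\le\tau\le1/\xi$. If $\xi=0$, then $x_r\to0$ and $y_r\to0$.*

### 2.1 An illustrative example

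The trap is a form of competitive exclusion, familiar from Lotka–Volterra systems [6]. On $\mathbb R^3_+$ let

$$Q(z,x,y)=(z+4x)^2+16y^2-40xy .$$

The origin is a strict saddle, since $Q(0,1,1)<0$. The multiplicative flow is

$$\dot z=-z(z+4x),\qquad \dot x=x(20y-4z-16x),\qquad \dot y=y(20x-16y).$$

On the cone $\{x\le z/100,\ y\le z/8\}$ the ratio $x/z$ decreases, and so does $y/z$ when $y=z/8$. The cone is therefore invariant. Since $\dot z\le-z^2$, every trajectory in it converges to the origin. In our instance $x_1,x_r,y_r$ play the roles of $z,x,y$.

### 2.2 Derivatives and basic estimates

Write $g_z=-\frac12\partial F/\partial z$, $\bar g=\sum_z zg_z$ and $D=\sum_z zg_z^2$. The update is $z^+=z(1+\eta g_z)/Z$ with $Z=1+\eta\bar g$. Up to additive errors $O(v\xi)$,

$$g_{W_{ik}}=\sum_lR_{il}H_{kl},\qquad g_{H_{kl}}=\sum_iW_{ik}R_{il},\qquad F=\|R\|^2.$$

These errors are smaller than every error term below and have integral $o(1)$ up to time $1/\xi$, so we omit them.

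**Lemma 4.** *The following hold at all times.*

- *(a) $\|R\|$, $\|WH\|$ and all $g_z$ are $O(n^{-1/2})$, and $\bar g=O(1/n)$.*
- *(b) $\|H\|_1\le1/10$ and $\|W^k\|_1\ge1/(2r)$. The product of the normalizers $Z$ over a time interval is the ratio of the initial to the final value of $1-2\|H\|_1$. In particular it lies in $[4/5,5/4]$.*
- *(c) $F^+\le F-\eta D/5$.*

*Moreover, the iterates converge to a FOSP of (NMF).*

*Proof.* Initially $\|WH\|\lesssim n^{-3/2}$. As long as $F$ has not increased, $\|WH\|\le(2+o(1))\|V\|$, and (a) follows because $\bar g=2\langle R,WH\rangle$. On the simplex, the second derivative of $F$ in a unit direction $(A,B)$ is $2\|AH+WB\|^2-4\langle R,AB\rangle\le3$. Since $z^+-z=\eta z(g_z-\bar g)/Z$ and $z\le1$,

$$F^+\le F-\Big(\frac{2\eta}Z-\frac{3\eta^2}{2Z^2}\Big)(D-\bar g^2)\le F-0.4\,\eta(D-\bar g^2).$$

So $F$ never increases.

Next we use the exact identity $\sum_iW_{ik}g_{W_{ik}}=\sum_lH_{kl}g_{H_{kl}}$, which underlies [12, Lemma 4]. It shows that $d_k=\|W^k\|_1-\|H_k\|_1$ satisfies $d_k^+=d_k/Z$, an $\ell_1$ analogue of the balancedness law in [5]. Summing over $k$ gives the formula for the product of normalizers. By (I3), $d_k=(1+o(1))(1-2\|H\|_1)/r$ at all times. Therefore

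$$(1-o(1))\frac{\|H\|_1(1-2\|H\|_1)}r\le\|WH\|_1\le\sqrt{nm}\,\|WH\|\le\frac{2+o(1)}{16r^2}.$$

This excludes $\|H\|_1\in[0.09,0.1]$. As $\|H\|_1$ starts at $o(1)$ and moves by $o(1)$ per step, (b) follows. The same identity and Cauchy–Schwarz give $\bar g^2\le4\|H\|_1D$, and hence (c).

For convergence we use the classical substitution $z=\omega^2$ [2] and the following result [1, Theorem 3.2]. Let $f$ be real analytic. A bounded sequence converges if $f(\omega)-f(\omega^+)\ge\kappa\|\nabla f(\omega)\|\|\omega^+-\omega\|$ at every step for a fixed $\kappa>0$, and $f(\omega^+)=f(\omega)$ implies $\omega^+=\omega$.

For $f(\omega)=F(\omega^2)$ we have $\|\nabla f\|=4\sqrt D$ and $\|\omega^+-\omega\|\le2\eta\sqrt D$, so (c) gives both conditions. At the limit $D=0$, so $zg_z=0$ and $Z=1$. No $g_z$ is positive there, since otherwise $z$ would eventually grow geometrically. ∎

We use two consequences repeatedly.

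- *Growth.* Over any interval, $\log z$ changes by $\int\eta^{-1}\log(1+\eta g_z)$, up to the bounded contribution of the normalizers. The integrand is at most $g_z$ and equals $(1+O(n^{-1/2}))g_z$.
- *Barriers.* If $g_z\le0$ whenever $z\ge\bar z$, then $z$ never exceeds twice the larger of $\bar z$ and its starting value. The symmetric lower bound also holds. In both, errors in $g_z$ with integral $o(1)$ may be ignored.

In Sections 3 and 4 we argue by induction on time. We assume a list of bounds before a given time, truncate all intervals at that time, and show that the bounds still hold there.

## 3 Proof of Lemma 1

We work on $[0,T_1]$ and assume, for $j<r$, that

$$a_j\le n^{-0.24},\quad \max_{k,l}H_{kl}\le n^{-0.24},\quad H_{jl}\le n^{-0.4}\ (l\ne j,r+j),\quad W_{jk}\le n^{-1/2-\gamma}\ (k\ne j). \tag{1}$$

Products of normalizers are then $1+O(n^{-0.24})$. For $i\in\mathcal B\cup\mathcal X$ we have, inductively, $|g_{W_{ik}}|\le n^{-1.24+o(1)}$, so $W_{ik}=(1+O(n^{-0.2}))W_{ik}(0)$. With (I3) this gives

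$$g_{H_{kl}}=\lambda+\mathbf 1_{k<r}\,a_kR_{kl}+O(n^{-1-\gamma})\qquad(l\le r). \tag{2}$$

For $l>r$, the same expression is an upper bound if $\lambda$ is replaced by $s\|x_k\|_1\lesssim\Lambda^{-4}/n$. In a spike row $k$ we have $R_{kl}\le0$ unless $l\in\{k,r+k\}$. So every entry of $H$ other than the $b_j$ and $c_j$ satisfies

$$H_{kl}\le(1+o(1))H_{kl}(0)e^{\lambda\tau}\lesssim n^{-0.27}\quad(l\le r),\qquad H_{kl}\lesssim1/n\quad(l>r). \tag{3}$$

For $k=r$, (2) gives the asymptotic equality $h_l=(1+o(1))h_l(0)e^{\lambda\tau}$.

We treat the spikes by induction on $j$, proving along the way that

$$H_{jl}\lesssim\nu^j/\sqrt n\qquad(l\le r,\ l\ne j) \tag{4}$$

throughout the interval. Drop the subscript $j$ from $a,b,c,u,\varphi,\psi,\Delta$. By (1) and (3), $R_{jj}=\psi+O(n^{-0.77})$ and $R_{j,r+j}=\varphi+O(n^{-1.5})$, while the other entries of row $j$ of $R$ are $O(n^{-0.64})$. Up to errors $O(n^{-1-\gamma})$, therefore,

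$$g_a=b\psi+c\varphi,\qquad g_b=a\psi+\lambda,\qquad g_c=a\varphi. \tag{5}$$

Consequently,

$$Z\Delta^+=\Delta-\eta\lambda b+O\big(\eta(a+b+c)n^{-1-\gamma}\big). \tag{6}$$

**The race.** Let $\tau_0$ be the first time at which $a+b+c\ge n^{-1/2+\gamma}$, and put $\tau_1=\tau_0+n^{1-\gamma/2}$. Before $\tau_0$ we have $\psi=(1-o(1))u$ and $\varphi>0$. By (5), $b\ge(1-o(1))b(0)e^{\lambda\tau}$ and

$$\log\frac{a(\tau)}{a(0)}\ge(1-o(1))I(\tau)-o(1),\qquad I(\tau):=u\,b(0)\int_0^\tau e^{\lambda\tau'}.$$

By (I2), $I(\tau_0)\le(\frac12+\gamma+o(1))\log n$, and so $e^{\lambda\tau_0}\lesssim\nu^j\sqrt n$. Since $\lambda(\tau_1-\tau_0)=o(1)$, both bounds hold at $\tau_1$ too. In particular $\tau_1<T_1$.

For $k\ne j$ we have $g_{W_{jk}}\le uH_{kj}+\tilde O(n^{-3/2})$. If $k>j$, then (3) and (I4) show that up to time $\tau_1$,

$$W_{jk}\le n^{-1+(1-8\gamma)(1/2+\gamma)+o(1)}\le n^{-1/2-3\gamma+o(1)}. \tag{7}$$

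If $k<j$, then (4) for component $k$ gives $\int uH_{kj}\lesssim\nu^{k-j}$. This integral is $o(1)$, so (7) holds again.

**The winner fits its row.** We have $(a+b+c)^2=\Delta^2+4a(b+c)$ and $a(b+c)=O(v)$. On $[\tau_0,\tau_1]$, (6) gives

$$|\Delta|=O\big(n^{-1/2+\gamma}+n^{-\gamma/2}\max(a+b+c)\big).$$

Hence on this interval $a+b+c\le K\sqrt v$ for a constant $K$, and $\Delta=o(\sqrt v)$.

Put $\ell=u/(2K\sqrt v)=n^{-1/4-o(1)}$. Up to the errors in (5),

$$b\le\ell\Rightarrow g_b\ge\frac{au}2,\qquad c\le\ell\Rightarrow g_c\ge\frac{au}2,\qquad a\le\ell\Rightarrow g_a\ge\frac{(b+c)u}2 .$$

So none of $a,b,c$ falls below half the smaller of $\ell$ and any earlier value in the interval. At $\tau_0$ all three are $\gtrsim1/n$, and one is at least $n^{-1/2+\gamma}/3$. If that one is $a$, then $b$ and $c$ grow at rate at least $n^{-1+\gamma-o(1)}$ until they reach $\ell$, after which $a$ does the same. Otherwise the order is reversed. In both cases $\min(a,b,c)\ge\ell/2$ from time $\tau_0+n^{1-\gamma+o(1)}$ until $\tau_1$.

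By (5) and Lemma 4(a),

$$\binom{\varphi^+}{\psi^+}=(\mathrm{Id}-\eta M)\binom\varphi\psi+O(\eta n^{-3/2}),\qquad M=a^2\begin{pmatrix}c&0\\0&b\end{pmatrix}+a\binom cb\binom cb^{\!\top}.$$

When $a,b,c=n^{-1/4+o(1)}$, both eigenvalues of the symmetric matrix $M$ are $n^{-3/4+o(1)}$. Thus $|\varphi|+|\psi|\le n^{-3/4+o(1)}$ at time $\tau_1$.

This bound persists until $T_1$. Indeed, while it holds and $|\Delta|\le\sqrt v/10$, we have $a,c=\Theta(\sqrt v)$ and $b=\Theta(\sqrt v\,\nu^{-j})$, so the contraction continues. Meanwhile the increments in (6) total $\tilde O(\sqrt v/\nu)$, so $\Delta$ stays $o(\sqrt v)$.

**After the race.** For $\tau\ge\tau_1$ and $k\ne j$,

$$g_{W_{jk}}\le H_{kj}|\psi|+H_{k,r+j}|\varphi|\le n^{-1.01},$$

so (7) persists. Until $\tau_1$, (4) follows from (3) and the bound on $e^{\lambda\tau_1}$. Afterwards (2) gives $g_{H_{jl}}\le2\lambda-a^2H_{jl}$, which is negative when $H_{jl}\ge n^{-1/2}$. This proves (4). All of (1) now holds with room to spare, and the lemma follows. ∎

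## 4 Proof of Lemma 2

We work on $[T_1,T_2]$. Put $\delta=n^{-0.7}$, $\theta=\log^{-7}n$ and $\zeta_j=W_{jr}h_j$. We assume the following bounds, which hold at $T_1$ by Lemma 1, (I1) and (I2).

- **(A)** $W_{ik}\le(\log^2n)/n$ for $i\in\mathcal B\cup\mathcal X$.
- **(B)** $W_{jk}\le n^{-1/2}$ for distinct $j,k<r$. All entries of $H$ other than the $b_j,c_j,h_l$ are at most $n^{-0.4}$.
- **(C)** $h_l\ge n^{-0.28}$ and $h_l/h_{l'}\le\log^3n$ for $l,l'\le r$.
- **(D)** $|\varphi_j|\le\delta/\sqrt\nu$, $|\psi_j|\le\delta$ and $\zeta_j\le(1-\theta)\delta$.
- **(E)** $|\Delta_j|\le\sqrt v/10$.

We again drop $j$ where possible. These bounds give $a,c=\Theta(\sqrt v)$, $b=O(\sqrt v/\nu)$ and $W_{jr}\le n^{-0.42}$. They also give $R_{jj}=\psi-\zeta+O(n^{-0.9})$ and $R_{j,r+j}=\varphi+O(n^{-0.82})$, and every entry in a spike row of $R$ is $O(n^{-0.65})$.

Write $\approx$ for equality up to $O(n^{-1.04})$, an error whose integral is $o(1)$. With $\beta_j=\sum_{i\in\mathcal B\cup\mathcal X}W_{ij}R_{ij}=\tilde O(1/n)$, we obtain

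$$g_a\approx b(\psi-\zeta)+c\varphi,\qquad g_b\approx a(\psi-\zeta)+\beta_j,\qquad g_c\approx a\varphi, \tag{8}$$

$$g_{w_i}\approx p\|h\|_1-w_i\|h\|^2,\qquad g_{h_l}\approx p\|w\|_1-h_l(\|w\|^2+\|x_r\|^2). \tag{9}$$

**Bound (A).** For every entry of $W$ in $\mathcal B\cup\mathcal X$ other than the $w_i$, we have $g\le n^{-1.2}$, so these entries at most double. Also $g_{x_{i1}}\ge-n^{-1.2}$, which gives $x_{i1}\ge x_{i1}(0)/2$.

By (9), $w_i\ge w_{i'}$ implies $g_{w_i}\le g_{w_{i'}}+O(n^{-1.04})$. So $w_i/w_{i'}$ never exceeds twice the larger of $1$ and its value at $T_1$. At any time, one of the $n/2$ rows $i'$ given by (I3) has $w_{i'}\le2/n$. Comparing with that row gives $w_i=O((\log n)/n)$.

**Bound (B).** For distinct $j,k<r$ we have $g_{W_{jk}}\le2n^{-0.4}\delta$, so $W_{jk}$ at most doubles. For $j<r$ and $l\notin\{j,r+j\}$,

$$g_{H_{jl}}\le p+s+O(n^{-1.04})-a^2H_{jl},$$

which is negative when $H_{jl}\ge n^{-0.45}$. For $l>r$ we have $g_{H_{rl}}\le s\|x_r\|_1+O(n^{-1.04})\lesssim\Lambda^{-4}/n$. This bound has integral $o(1)$, so $H_{rl}\lesssim1/n$. In particular $y_r\lesssim1/n$.

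**Bound (C).** The ratio argument above gives $h_l/h_{l'}=O(\log^2n)$. By Lemma 4(b) and (A), $\|w\|_1\ge1/(3r)$ and $\|w\|^2+\|x_r\|^2\le(\log^2n)/n$. So $g_{h_l}\ge p/(4r)$ whenever $h_l\le\log^{-4}n$. This proves (C), and shows that $h_l\gtrsim1$ from a time $\tilde O(n)$ on.

Next, $g_{w_i}\ge\|h\|_1(p-w_i)-O(n^{-1.04})$. Hence $w_i$ stays $\Omega(n^{-3})$ and, once $h_l\gtrsim1$, grows at rate $\gtrsim1/n$ while $w_i\le p/2$. Finally, $g_{x_{ir}}\le n^{-1.3}-x_{ir}\|h\|^2$. Applied on $[\tau/2,\tau]$, this forces $x_{ir}\lesssim1/\tau$. Thus from some time $T_0=\tilde O(n)$ on,

$$h_l\gtrsim1,\qquad w_i\gtrsim1/n,\qquad \|x_r\|^2\lesssim N/\tau^2. \tag{10}$$

**Bound (D).** By (8), the increments of $\log(ac)$ and $\log(ab)$ in one step are, respectively,

$$\eta\big[(a+c)\varphi+b(\psi-\zeta)+\tilde O(1/n)\big],\qquad \eta\big[(a+b)(\psi-\zeta)+c\varphi+\tilde O(1/n)\big].$$

If $|\varphi|\ge\delta/(2\sqrt\nu)$, the first has the sign of $\varphi$, because $b=O(a/\nu)$. If $|\psi|\ge(1-\theta/2)\delta$, then $\psi-\zeta$ has the sign of $\psi$ and size at least $\theta\delta/2$, so the second has the sign of $\psi$. In each case the residual moves towards zero. One step changes $\varphi$ and $\psi$ by only $O(v^{3/2}\delta)$, so their bounds persist.

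Since $V_{jr}=0$, the increment of $\log\zeta$ is at most

$$\eta\big[h_j\big(\psi-\zeta-\zeta h_r^2/h_j^2\big)+\tilde O(1/n)\big].$$

By (C), $h_r^2/h_j^2\ge4\theta$. If $\zeta\ge(1-2\theta)\delta$, the bracket is at most $-\theta n^{-0.98}+\tilde O(1/n)<0$. One step multiplies $\zeta$ by $1+O(n^{-1/2})$, so its bound persists too.

**Decay of the error.** Let $E=F-\sigma^2$ and $e=p\mathbf 1\mathbf 1^\top-wh^\top\in\mathbb R^{\mathcal B\times r}$. Sum $R^2$ block by block, using (10) and $N/\tau^2\ge n^{-1-o(1)}$. For $\tau\ge T_0$ this gives

$$E=\|e\|^2+\|x_r\|^2\|h\|^2+O(n^{-1.2})=\|e\|^2+\tilde O(N/\tau^2). \tag{11}$$

Let $\Pi_w$ and $\Pi_h$ be the orthogonal projections onto $w$ and $h$. Every row of $(\mathrm{Id}-\Pi_w)e$ is a multiple of $\mathbf 1^\top$, and $\|\Pi_h\mathbf 1\|\ge1$ because $h\ge0$. Hence $\|(\mathrm{Id}-\Pi_w)e\|^2\le r\|e\Pi_h\|^2$, and so

$$\|e\|^2\le\frac{\|e^\top w\|^2}{\|w\|^2}+r\frac{\|eh\|^2}{\|h\|^2}.$$

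By (9), $g_{w_i}\approx(eh)_i$ and $g_{h_l}\approx(e^\top w)_l-h_l\|x_r\|^2$. With (10) and (11) we get $E\le K'(nD+N/\tau^2)$ for some $K'=\tilde O(1)$. Lemma 4(c) now gives

$$E^+\le E-\frac{\eta}{5K'n}\Big(E-\frac{K'N}{\tau^2}\Big).$$

Iterating over $[\tau/2,\tau]$ shows that, from a time $\tilde O(n)$ on,

$$E\lesssim N/\tau^2,\qquad \|e\|^2\lesssim N/\tau^2. \tag{12}$$

**Bound (E).** Once (12) holds, $|\beta_j|\lesssim n^{-1/2}(\|e\|+\|x_r\|+n^{-3/4})\lesssim1/\tau$. Before that, $|\beta_j|\lesssim1/n$. Hence $\int|\beta_j|\lesssim1$. By (8),

$$Z\Delta^+=\Delta-\eta b\beta_j+O(\eta\sqrt v\,n^{-1.04}).$$

The increments total $\tilde O(\sqrt v/\nu)$, so $\Delta$ stays $o(\sqrt v)$.

This closes the induction. At $T_2$, (12) gives $E\lesssim\Lambda^{-14}/n$. Together with (D), $y_r\lesssim1/n$ and Lemma 4(b), this shows that the iterate is trapped. ∎

## 5 Proof of Lemma 3

Let $F_0$ be the squared norm of $R$ outside the hidden block $\mathcal X\times\{m\}$. Then

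$$F\ge F_0+\sigma^2-2s\sum_ky_k\|x_k\|_1 .$$

For $j<r$ we have $\sigma\le\sqrt q\,a_jc_j$, and therefore

$$2sy_j\|x_j\|_1\le2\sigma y_j\|x_j\|\le\sqrt q\,\big(a_j^2y_j^2+c_j^2\|x_j\|^2\big). \tag{13}$$

Now $a_jy_j\le|R_{jm}|$ and $c_jx_{ij}\le|R_{i,r+j}|$, so the right-hand sides sum to at most $\sqrt q\,F_0$. The term $k=r$ is at most $2sy_r\le n^{-1.8}$. Thus

$$F\ge\sigma^2+(1-\sqrt q)F_0-n^{-1.8}.$$

This proves the lower bound on $F$. It also gives $F_0=O(\rho^2)$, where $\rho=v\Lambda^{-6.5}$. Note that $\rho=o(u_j)$ and $\rho=o(p\sqrt n)$.

Let $j<r$. Row $j$ gives $a_jc_j\le v+O(\rho)$ and $a_jH_{jl}=o(v)$ for $l\ne r+j$, so $\|H_j\|\le2c_j$. Column $r+j$ of $V$ vanishes outside row $j$, so the part of $W^j$ outside row $j$ has norm $O(\rho/c_j)$. Hence component $j$ contributes $O(\rho)$ in norm to $WH$ outside row $j$. Moreover $1/(2r)\le a_j+O(\sqrt n\rho/c_j)$, which yields

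$$\|H_j\|\le2c_j=O(v+\sqrt n\rho)=O(\Lambda^{-6.5}). \tag{14}$$

Component $r$ must therefore fit the bulk rows to within $O(\rho)$. That is, $\|h_lw-p\mathbf 1\|=O(\rho)$ for $l\le r$, and $H_{rl}\|w\|=O(\rho)$ for $l>r$. It follows that $h_l=\Theta(\|H_r\|)$ and $h_l\ge h_l\|w\|_1\ge(1-o(1))pn\gtrsim1$.

Column $r$ of $V$ vanishes outside $\mathcal B$, so component $r$ contributes $O(\rho)$ outside the bulk rows. Consequently,

$$\|W^r\|\|H_r\|=O(p\sqrt n),\qquad a_jc_j=v+O(\rho),\qquad a_jb_j=u_j+O(\rho).$$

In particular $b_j\ge c_j/\Lambda$ and $b_1\ge u_1/2$. Since $\langle H_r,H_j\rangle\ge h_jb_j$, we get $\langle H_1,H_r\rangle\ge n^{-1/2-o(1)}$. We also get $\langle H_r,H_k\rangle\gtrsim\|H_k\|/\Lambda$ for every $k$, including $k=r$. By (14), $\langle H_1,H_k\rangle=O(\Lambda^{-6.5})\|H_k\|$. Comparing the last two bounds completes the proof. ∎

## 6 Proofs of Theorem 1 and the Main Theorem

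**Proof of Theorem 1.** Put $\pi_i=n^{-0.6}x_{i1}(0)$ for $i\in\mathcal X$, and from now on measure time from $T_2$. Define

$$G_i=\sum_kx_{ik}\langle H_k,H_r\rangle,\qquad \Gamma_i=\int_0^\tau G_i,\qquad X_i=\int_0^\tau x_{ir},\qquad Y=\int_0^\tau y_r.$$

We show by induction on time that the iterate is trapped and $s\sum_iX_i\le1$. Lemma 2 gives the base case. Assume both statements at all earlier times, so that Lemma 3 applies there.

*The entry $y_r$ decays.* Put $A=1/(4r^2n)\le\|W^r\|^2$. Since $g_{y_r}\le s\|x_r\|_1-Ay_r$,

$$y_r\lesssim n^{-1}\exp\Big(s\sum_iX_i-AY\Big). \tag{15}$$

One step therefore increases $e^{AY}$ by $\tilde O(\eta/n^2)$. With $S=s/A=O(\Lambda^4)$,

$$e^{AY}\le1+n^{-1.9}\tau,\qquad e^{sY}\le(1+n^{-1.9}\tau)^S. \tag{16}$$

*The first component keeps $G_i$ large.* By Lemma 3,

$$g_{x_{i1}}\ge-\sum_kx_{ik}\langle H_k,H_1\rangle\ge-\frac{G_i}{2L}.$$

With Lemma 2, this gives $x_{i1}=\Omega(n^{0.6}\pi_ie^{-\Gamma_i/L})$. Also $G_i\ge n^{-1/2-o(1)}x_{i1}$. One step therefore increases $e^{\Gamma_i/L}$ by at least $\eta\pi_i$, and

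$$e^{\Gamma_i/L}\ge1+\pi_i\tau. \tag{17}$$

*The entries $x_{ir}$ are integrable.* Fix $\mu\in(0,1]$ with $\mu\gtrsim1$ such that $\|H_r\|^2\ge2\mu$ at all trapped points. Then $\Gamma_i\ge2\mu X_i$. Since $g_{x_{ir}}=sy_r-G_i$, (16) and (17) give

$$x_{ir}e^{\mu X_i}\le2e^{sY-\Gamma_i/2}\le2(1+n^{-1.9}\tau)^S(1+\pi_i\tau)^{-L/2}\le\frac{2M_i^S}{(1+\pi_i\tau)^2}.$$

Here $M_i=\max(1,n^{-1.9}/\pi_i)$, and we used $L/2\ge S+2$. One step increases $e^{\mu X_i}$ by at most $2\eta x_{ir}e^{\mu X_i}$. Summing, and using $\pi_i\ge n^{-3.6}$, we get $e^{\mu X_i}\le n^4M_i^S$.

By (I1), $M_i\le n^2$ for all $i$, and $M_i=1$ for all but $n^{0.9}$ rows. Hence, at the current time,

$$s\sum_iX_i\lesssim s(N+n^{0.9}S)=O(\Lambda^{-4}).$$

So $s\sum_iX_i\le1$, and (15) gives $y_r\le n^{-0.9}$. The objective has not increased. By Lemma 3, $a_jc_j=(1+o(1))v$ at the previous step, so it still exceeds $\sqrt q\,v$. With Lemma 4(b), the current iterate is trapped, and the induction is complete.

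If $\xi=0$, these estimates hold forever. Each $X_i$ is bounded, and $Y$ grows at most logarithmically by (16). Since the iterates converge, $x_r\to0$ and $y_r\to0$. ∎

**Proof of the Main Theorem.** By Theorem 1, Lemma 3 and the monotonicity of $F$, we have $F\ge(1-o(1))\sigma^2$ up to time $1/\xi$. This covers the first $1/\xi$ iterations because $\eta\le1$. The relative error is thus at least $q^2/(r-1+q^2)-o(1)>\alpha$, which proves part 2.

Now let $\xi=0$. By Lemma 4 and Theorem 1, the iterates converge to a trapped FOSP $(W,H)$ with $x_r=0$ and $y_r=0$. For $j<r$, stationarity gives

$$0=\sum_ix_{ij}g_{x_{ij}}+y_jg_{y_j}\le2sy_j\|x_j\|_1-c_j^2\|x_j\|^2-a_j^2y_j^2 .$$

By (13), $x_j=0$ and $y_j=0$. Thus $W$ vanishes on the hidden rows and $H$ vanishes on column $m$. The partial derivatives of $F$ in all these coordinates vanish too.

Put $P=\|W^r\|\|H_r\|$ and $\chi^2=\|W^r\|/\|H_r\|$. Let $d$ have entries $\chi/\sqrt N$ in the coordinates $x_{ir}$, entry $1/\chi$ in the coordinate $y_r$, and zeros elsewhere. It is non-negative and critical.

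Moving by $td$ changes $WH$ only in the hidden rows and in column $m$. It creates squared error $t^2P$ in each of these outside the hidden block, and changes the squared error on the hidden block from $\sigma^2$ to $(\sigma-t^2)^2$. Hence

$$F\big((W,H)+td\big)=F(W,H)-2(\sigma-P)t^2+t^4 .$$

By Lemma 3, $P=O(\sigma/\log n)$, so the curvature along $d$ is negative and the limit is a strict saddle. The objective decreases until $t^2=\sigma-P$, where it equals

$$F(W,H)-(\sigma-P)^2=O(\sigma^2/\log n).$$

Rescaling by $C$ preserves stationarity, the sign of the curvature and relative errors. This proves part 1.

Both parts hold for large $n$ whenever (I1)–(I4) do. That event does not depend on $\epsilon$ or $U$, and it has probability $1-O(\gamma)-o(1)$. Letting $\gamma\to0$ sufficiently slowly completes the proof. ∎

## 7 Remarks

The proof is unchanged if $4r$ in the definition of $C$ is replaced by any larger constant. So neither this enlargement of the simplex nor a smaller step size removes the failure.

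The matrices $V_n$ have zero entries. Problem (NMF) allows this, and the argument of [12] does not use strict positivity, although its pseudocode describes the input as positive. For strictly positive data we prove the lower bound on the running time, and we do not claim convergence to a saddle. The estimates are asymptotic, and we have not tried to make $n$ small.
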